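\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{A Short Proof of the Representation Theorem for the Analytic Wavelet Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The representation theorem of Lilly and Olhede expands the analytic wavelet transform of a finite-energy signal in terms of the signal's instantaneous modulation functions and the wavelet's frequency-domain derivatives. A short proof is given for every truncation level $N$. It assumes that the analytic signal has $N+1$ continuous derivatives near the time of interest, that $t^{N+1}\psi(t)$ has finite energy, where $\psi$ is the wavelet, and that the quantities used for normalization are nonzero. These conditions are weaker than the original ones. The Taylor remainder of the demodulated signal, divided by the $(N+1)$th power of time, is found to have finite energy. The residual of the expansion is therefore a single inner product, and one use of the Cauchy--Schwarz inequality replaces its partition into three separately estimated parts. For wavelets with power-law decay, the dependence of the original residual estimates on the energy fraction is also recovered, once their printed forms have been corrected.
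\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper gives a simpler derivation of the expansion that describes how the analytic wavelet transform (AWT) responds to a modulated oscillation. The transform is widely used to estimate time-varying amplitudes and frequencies, following Delprat et al.~\cite{delprat} and Mallat~\cite{mallat}, who treated weak modulation. Lilly and Olhede~\cite{lo10} resolved the effects of stronger modulation to any order. Their \emph{AWT representation theorem}, Theorem~2 of~\cite{lo10}, is the basis of their analysis of bias in wavelet ridge estimates.

The terms of the expansion are easily found by integrating a Taylor polynomial against the wavelet. The work lies in controlling the residual. The signal is assumed smooth only on a bounded interval, and elsewhere has merely finite energy. Meanwhile an analytic wavelet cannot have compact support, and is allowed to decay as slowly as a power of time. Thus the wavelet reaches times at which the Taylor polynomial is large and bears no relation to the signal.

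Our aim is to show that these difficulties can be met together, by moving a power of time from the signal onto the wavelet. After division by $\tau^{N+1}$, the order-$N$ Taylor remainder is bounded near $\tau=0$, while its polynomial part decays at least as fast as $1/\tau$. The quotient consequently has finite energy. So does the wavelet multiplied by $\tau^{N+1}$, and the residual is the inner product of the two.

Section~\ref{sec:background} fixes notation and reviews earlier arguments. The quotient is introduced in Section~\ref{sec:local}, and the theorem is proved, with an explicit residual bound, in Section~\ref{sec:transform}. These two short sections contain the entire proof. Section~\ref{sec:residual} draws further bounds from the same formula and compares them with those of~\cite{lo10}, which are stated in corrected form in the Appendix.

\section{Background}\label{sec:background}

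The notation follows~\cite{lo10}, but no result of that paper is used in the proof. The $L^2(\mathbb{R})$ norm is written $\|\cdot\|$, an asterisk marks complex conjugation, and Fourier transforms have the form $X(\omega)=\int x(t)e^{-i\omega t}dt$. Integrals without limits extend over $\mathbb{R}$.

\subsection{Modulated Oscillations}

Let $x\in L^2(\mathbb{R})$ be real-valued. Its \emph{analytic signal} $x_+$ has the Fourier transform $X_+(\omega)=2X(\omega)$ for $\omega>0$, and $X_+(\omega)=0$ for $\omega<0$. Where $x_+$ is smooth and nonzero, the \emph{instantaneous frequency} is $\omega(t)\equiv\Im\{x_+'(t)/x_+(t)\}$. If also $\omega(t)\ne0$, the \emph{instantaneous modulation functions} are
\begin{equation}
\widetilde\rho_n(t)\equiv\frac{1}{\omega^n(t)\,x_+(t)}\,
\frac{d^n}{d\tau^n}\Big[x_+(t+\tau)e^{-i\omega(t)\tau}\Big]_{\tau=0}.
\label{rho}
\end{equation}

\subsection{The Analytic Wavelet Transform}

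A wavelet $\psi\in L^2(\mathbb{R})$ is \emph{analytic} if its Fourier transform $\Psi$ vanishes at negative frequencies. The AWT at time $t$ and scale $s>0$ is
\begin{equation}
W_\psi(t,s)\equiv\int\psi^*(u)\,x(t+su)\,du
\label{awt}
\end{equation}
and the wavelet's \emph{dimensionless derivatives} are $\widetilde\Psi_n(\omega)\equiv\omega^n\Psi^{(n)}(\omega)/\Psi(\omega)$. For an \emph{energy fraction} $0<\alpha<1$, the half-width $L_\psi(\alpha)$ is such that $[-L_\psi(\alpha),L_\psi(\alpha)]$ carries the energy $\alpha\|\psi\|^2$.

The theorem of~\cite{lo10} at truncation level $N$ has two hypotheses:
\begin{enumerate}
\item[(H1)] $\ln x_+\in C^{N+1}[t-sL,t+sL]$, with $L=L_\psi(\alpha)$;
\item[(H2)] $|\psi(u)|\le b|u|^{-r}$, and $|\psi(u)|\sim d|u|^{-r}$ as $|u|\to\infty$, for some $b,d>0$ and $r\ge N+2$.
\end{enumerate}
It also tacitly requires $\Psi(s\omega(t))\ne0$, since this number appears in denominators.

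\subsection{Earlier Arguments}

The proof in~\cite{lo10} inserts the Taylor expansion of the demodulated signal into the transform, and recognizes the moments of the wavelet as derivatives of $\Psi$. We retain both ideas. The residual is then partitioned into a remainder inside the window, a signal tail, and a polynomial tail. Each part is estimated separately, the last one term by term and with the aid of an approximate inversion of the energy fraction. The expansion is used again at second order, for vector-valued signals, in~\cite{lo12}.

Related arguments work under other hypotheses. The moment expansions of Estrada and Kanwal~\cite{estrada} yield small-scale expansions of the wavelet transform for globally smooth signals~\cite{pathak}. The higher-order error analysis of~\cite{li} assumes global bounds on amplitude and phase derivatives. In the study of pointwise regularity \cite[Sec.~6.1]{mallat}, one bounds the Taylor remainder by a power of $|u|$ on the whole line and integrates against $|\psi|$. This is brief, but it does not apply to a signal that may be unbounded outside the window. It also needs $u^{N+1}\psi\in L^1$, which fails at the permitted value $r=N+2$.

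The tools used below are classical. Factoring a power out of a Taylor remainder is the device of Hadamard's lemma, and measuring such remainders in integral norms goes back at least to Calder\'on and Zygmund~\cite{cz}. Our contribution is the observation that the resulting quotient lies in $L^2(\mathbb{R})$ under the local hypothesis (H1), and its use to shorten the proof.

\section{Representation of Modulated Oscillations}\label{sec:local}

This section concerns the signal alone. Fix $t\in\mathbb{R}$, $s>0$, $L>0$ and an integer $N\ge0$. Suppose that
\begin{equation}
x_+\in C^{N+1}[t-sL,t+sL],\qquad x_+(t)\ne0
\label{smooth}
\end{equation}
and set $\nu\equiv s\omega(t)$. The $L^2$ norm over $|u|>L$ will be written $\|\cdot\|_{\out}$.

\begin{definition}[The Modulation Quotient]
The demodulated signal and its Taylor polynomial are
\begin{equation}
g(u)\equiv x_+(t+su)\,e^{-i\nu u},\qquad p(u)\equiv\sum_{n=0}^N g_nu^n
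\end{equation}
with $g_n\equiv g^{(n)}(0)/n!$. The \emph{modulation quotient} is
\begin{equation}
q(u)\equiv\frac{g(u)-p(u)}{u^{N+1}},\qquad u\ne0.
\label{q}
\end{equation}
\end{definition}

Note that $\|g\|=\|x_+\|/\sqrt{s}$, and that when $\nu\neq0$, (\ref{rho}) gives
\begin{equation}
g_n=x_+(t)\,\nu^n\widetilde\rho_n(t)/n!.
\label{gn}
\end{equation}
The size of the quotient is governed by the two numbers
\begin{align}
M&\equiv\frac{1}{(N+1)!}\max_{|u|\le L}\big|g^{(N+1)}(u)\big|\\
K&\equiv\|g\|+\sqrt{2L}\,\sum_{n=0}^N|g_n|L^n.
\end{align}

\begin{theorem}[The Energy of the Quotient]\label{thm:quotient}
Let $x\in L^2(\mathbb{R})$ satisfy (\ref{smooth}). Then $|q(u)|\le M$ for $0<|u|\le L$, and $\|q\|_{\out}\le K/L^{N+1}$. In particular $q\in L^2(\mathbb{R})$.
\end{theorem}

\begin{IEEEproof}
The first claim follows from Taylor's formula
\begin{equation}
q(u)=\frac{1}{N!}\int_0^1(1-\theta)^Ng^{(N+1)}(\theta u)\,d\theta.
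\label{taylor}
\end{equation}
For $|u|>L$, definition (\ref{q}) gives
\[
L^{N+1}|q(u)|\le|g(u)|+\frac{L}{|u|}\sum_{n=0}^N|g_n|L^n
\]
and the second claim follows since $\|L/u\|_{\out}=\sqrt{2L}$.
\end{IEEEproof}

\section{Analysis of Modulated Oscillations}\label{sec:transform}

The power of time that was removed from the signal is now placed on the wavelet, by defining
\begin{equation}
\chi(u)\equiv u^{N+1}\psi(u).
\end{equation}

\subsection{Theorem}

\begin{theorem}[The AWT Representation Theorem]\label{thm:main}
Let the real signal $x\in L^2(\mathbb{R})$ satisfy (\ref{smooth}). Let $\psi$ be an analytic wavelet with $\chi\in L^2(\mathbb{R})$, and suppose $\Psi(\nu)\ne0$ at $\nu=s\omega(t)$. Then
\begin{multline}
W_\psi(t,s)=\frac12\,x_+(t)\Psi^*(\nu)\times\\
\left[1+\sum_{n=1}^N\frac{(-i)^n}{n!}\widetilde\Psi_n^*(\nu)\widetilde\rho_n(t)
+\varepsilon_{\psi,N+1}(t,s)\right]
\label{main}
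\end{multline}
where $\varepsilon_{\psi,N+1}(t,s)=E/[x_+(t)\Psi^*(\nu)]$ and
\begin{equation}
E=\int\chi^*(u)\,q(u)\,e^{i\nu u}\,du.
\label{E}
\end{equation}
The residual obeys
\begin{equation}
|E|\le\|\chi\|\,\|q\|\le\|\chi\|\left(\sqrt{2L}\,M+\frac{K}{L^{N+1}}\right).
\label{bound}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The function $(1+|u|)^N\psi(u)$ is integrable, being the product of the $L^2$ functions $(1+|u|)^{N+1}\psi(u)$ and $(1+|u|)^{-1}$. We may therefore differentiate $\Psi$ under the integral sign, obtaining
\begin{equation}
\int u^n\psi^*(u)e^{i\nu u}du=(-i)^n\big[\Psi^{(n)}(\nu)\big]^*,\quad 0\le n\le N.
\label{moments}
\end{equation}
In particular $\Psi$ is continuous, so $\Psi(\nu)\ne0$ forces $\nu>0$.

Since $X_+=2X$ wherever $\Psi$ is nonzero, Parseval's identity allows $x$ to be replaced by $x_+/2$ in (\ref{awt}). Substituting $g=p+u^{N+1}q$ and using (\ref{moments}), we find
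\begin{align}
2W_\psi(t,s)&=\int\psi^*(u)\,e^{i\nu u}g(u)\,du\nonumber\\
&=\sum_{n=0}^N(-i)^ng_n\big[\Psi^{(n)}(\nu)\big]^*+E.
\label{raw}
\end{align}
By (\ref{gn}), this is (\ref{main}). The Cauchy--Schwarz inequality and Theorem~\ref{thm:quotient} give (\ref{bound}).
\end{IEEEproof}

\subsection{Comments and Interpretation}

Theorem~\ref{thm:main} contains the theorem of~\cite{lo10}. Hypothesis (H1) implies (\ref{smooth}) with $L=L_\psi(\alpha)$. Hypothesis (H2) gives $|\chi(u)|\le b/|u|$ for $|u|\ge1$, whence $\chi\in L^2(\mathbb{R})$. The residual $\varepsilon_{\psi,N+1}$ is the same quantity in both statements, and $E/2$ is the term called $W_{R_{N+1}}$ in~\cite{lo10}.

The simplification comes from separating the signal from the wavelet. The only property of the wavelet that enters (\ref{bound}) is the single number $\|\chi\|$. No tail integral of the wavelet is estimated, and no decay law or energy fraction is needed. The window appears only in Theorem~\ref{thm:quotient}, as the interval on which the signal is known to be smooth.

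The hypotheses are also somewhat weaker than before. The analytic signal may have zeros in the window away from $t$. For power-law decay it suffices that $r>N+3/2$. Thus the generalized Morse wavelets, for which $r=\beta+1$~\cite{lo09}, are admitted for $\beta>N+1/2$ rather than $\beta\ge N+1$.

\section{Size of the Residual}\label{sec:residual}

Bound (\ref{bound}) makes no use of any decay of the wavelet beyond $\chi\in L^2(\mathbb{R})$. When the decay is faster, the finer information contained in the estimates of~\cite{lo10} can be read from (\ref{E}), with no further work on the signal.

\subsection{Dependence on the Energy Fraction}

Let $S\equiv\max_{|u|\le L}|g(u)-p(u)|$. In the notation of~\cite{lo10}, this is $|x_+(t)|$ times the supremum of $|R_{N+1}|$ over the window.

\begin{theorem}[The Windowed Bound]\label{thm:window}
Under the assumptions of Theorem~\ref{thm:main}, with $L=L_\psi(\alpha)$,
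\begin{equation}
|E|\le\min\left\{\sqrt{2L\alpha}\,\|\psi\|S,\; M\!\int_{-L}^L|\chi|\,du\right\}+TK
\label{window}
\end{equation}
where $T\equiv\|\chi\|_{\out}/L^{N+1}$. If $|\psi(u)|\le b|u|^{-r}$ with $r>N+3/2$, then
\begin{equation}
T\le b\,\sqrt{\frac{2}{2r-2N-3}}\;L^{1/2-r}.
\label{T}
\end{equation}
\end{theorem}

\begin{IEEEproof}
On $[-L,L]$, the modulus of the integrand in (\ref{E}) is at most $M|\chi|$. It is also at most $S|\psi|$, and $\int_{-L}^L|\psi|\,du\le\sqrt{2L\alpha}\,\|\psi\|$. The rest of the integral is at most $\|\chi\|_{\out}\|q\|_{\out}\le TK$. Integrating $|\chi(u)|^2\le b^2|u|^{2N+2-2r}$ over $|u|>L$ gives (\ref{T}).
\end{IEEEproof}

Under (H2), this may be compared with the corrected original estimates (\ref{old1})--(\ref{old3}) in the Appendix. The first entry of the minimum is exactly (\ref{old1}). The part of $TK$ involving $g_n$ is at most $(r-1)/\sqrt{2r-2N-3}$ times the right side of (\ref{old3}). The part involving $\|g\|$ is $T/\|\psi\|_{\out}$ times the right side of (\ref{old2}), because $\|\psi\|_{\out}=\sqrt{1-\alpha}\,\|\psi\|$. This ratio is continuous in $L$, and integrating the decay law shows that
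\[
\frac{T}{\|\psi\|_{\out}}\longrightarrow\sqrt{\frac{2r-1}{2r-2N-3}}\qquad\text{as }L\to\infty.
\]
Hence for $L\ge1$, the right side of (\ref{window}) is at most a constant times the sum of the original estimates, the constant depending only on $\psi$ and $N$.

\subsection{An Example}

The closed form can give a better order than the original estimates. Take $x_+(\tau)=A(\delta\tau)e^{i\omega_o\tau}$ with $0<\delta<\omega_o$. Here $A\in L^2(\mathbb{R})$ is real, its spectrum lies in $[-1,1]$, and $A(0)$ and $A^{(N+1)}(0)$ are nonzero. Fix $t=0$ and a scale with $\Psi(s\omega_o)\ne0$, and let (H2) hold with $r>N+2$, so that $\chi\in L^1(\mathbb{R})$. Then $g(u)=A(\delta su)$, and all derivatives of $A$ are bounded. From (\ref{taylor}) and (\ref{E}),
\begin{equation}
|E|\le\frac{(\delta s)^{N+1}}{(N+1)!}\,\sup\big|A^{(N+1)}\big|\int|\chi|\,du.
\end{equation}

No choice of $\alpha=\alpha(\delta)$ makes the sum of (\ref{old1})--(\ref{old3}) of order $\delta^{N+1}$ as $\delta\to0$. The $n=0$ term in (\ref{old3}) would force $L\to\infty$, and so $\alpha\to1$. But then $S\ge|g(1)-p(1)|$, which is asymptotic to a positive multiple of $\delta^{N+1}$. The right side of (\ref{old1}) would therefore exceed a positive multiple of $\sqrt{L}\,\delta^{N+1}$.

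\subsection{A Bound Without a Window}

Suppose, in addition to the assumptions of Theorem~\ref{thm:main}, that the spectral moment
\[
\mu^2\equiv\frac{1}{2\pi}\int\big[\xi-\omega(t)\big]^{2N+2}|X_+(\xi)|^2\,d\xi
\]
is finite. Then $g^{(N)}$ is locally absolutely continuous, $\|g^{(N+1)}\|=s^{N+1/2}\mu$, and (\ref{taylor}) holds for all $u\neq0$. Minkowski's integral inequality gives
\[
\|q\|\le\frac{\|g^{(N+1)}\|}{N!}\int_0^1\frac{(1-\theta)^N}{\sqrt\theta}\,d\theta
=\frac{2^{N+1}\|g^{(N+1)}\|}{(2N+1)!!}.
\]
This is Birman's higher-order Hardy inequality~\cite{birman,gesztesy}; a similar treatment of remainders in moment expansions is found in~\cite{dz}. It follows from (\ref{bound}) that
\begin{equation}
|E|\le\frac{2^{N+1}}{(2N+1)!!}\,s^{N+1/2}\,\|\chi\|\,\mu.
\end{equation}
The residual is thus bounded by the product of a time-domain spread of the wavelet and a frequency-domain spread of the signal about its instantaneous frequency.

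\section{Discussion}

The AWT representation theorem has been reduced to the statement that two functions have finite energy. One is the Taylor remainder of the demodulated signal divided by $u^{N+1}$, and the other is the wavelet multiplied by $u^{N+1}$. Their inner product, taken at the frequency $s\omega(t)$, is the residual. The energy fraction and the decay law, around which the original proof is organized, are needed only if one wishes to refine the bound.

Identity (\ref{raw}) involves no normalization, and its derivation applies to any real demodulation frequency $\nu$. In that form it remains valid at zeros of the signal and of $\Psi$. It also applies channel by channel to a vector-valued signal demodulated at a common frequency, as in~\cite{lo12}. The later results of~\cite{lo10}, on the location of ridge curves, involve additional hypotheses and have not been reexamined here.

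\appendices
\section{The Original Residual Estimates}

This appendix is needed only for comparison. The partition of~\cite{lo10} is $E=E_I+E_O-\sum_{n=0}^NE_n$. Here $E_I$ is the integral of $\psi^*e^{i\nu u}(g-p)$ over $|u|\le L$, while $E_O$ and $E_n$ are the integrals of $\psi^*e^{i\nu u}g$ and $\psi^*e^{i\nu u}g_nu^n$ over $|u|>L$. Under (H1) and (H2), for every $\alpha$,
\begin{align}
|E_I|&\le\sqrt{2L\alpha}\,\|\psi\|\,S\label{old1}\\
|E_O|&\le\sqrt{1-\alpha}\,\|\psi\|\,\|x_+\|/\sqrt{s}\label{old2}\\
|E_n|&\le\frac{2b\,|g_n|\,L^{n+1-r}}{r-n-1}.\label{old3}
\end{align}
The first two follow from the Cauchy--Schwarz inequality, and the third from integrating $b|g_n||u|^{n-r}$.

These differ from the inequalities printed in the arXiv version of~\cite{lo10}, which cannot be proved as they stand. Replacing $x(\tau)$, $t$ and $s$ by $x(\tau/a)$, $at$ and $as$ leaves $E_I$ and $E_n$ unchanged, yet divides the printed bounds on their squared magnitudes by $a$. Letting $a\to\infty$ would force these terms to vanish. The printed counterpart of (\ref{old2}) has $(1-\alpha)/2$ in place of $1-\alpha$. This fails at least for $\alpha<1/2$: with $x_+(u)=\psi(u)\propto(1-iu)^{-r}$, $t=0$ and $s=1$, one has $E_O=(1-\alpha)\|\psi\|^2$. Finally, the Lagrange form of the remainder used in~\cite{lo10} is not valid for complex-valued functions in general, which is why the integral form (\ref{taylor}) is used here. None of these points affects the expansion (\ref{main}) itself.

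\end{document}
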